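# A Minimum Principle for Discretized PDE-Constrained Shape Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape optimization problems whose unknowns are the vertex positions of a finite element mesh may fail to have a global minimizer. We ask whether they at least have a local one, at which a descent method could stop before the mesh degenerates. For the compliance of the Dirichlet Laplacian with a constant load and linear elements, the answer is negative for every mesh with an interior vertex, in every dimension. The reason is that the discrete compliance is a strictly superharmonic function of each interior vertex. We prove this with a sharp constant and without any assumption on cell shapes. Consequently, minimizing sequences degenerate at every interior vertex, almost every gradient trajectory leaves all compact sets of meshes regardless of the Riemannian metric, and isotropic random perturbations of any mesh increase the mean squared energy error. We give extensions to variable loads and higher-order elements, and show by example that the principle fails for Neumann conditions.

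**AMS subject classifications.** 49Q10, 65N30, 65N50, 31B05

## 1 Introduction

When all vertices of a finite element mesh are handed to a shape optimization method, the cells tend to flatten as the iteration proceeds. In the continuous problem, moving interior points has no effect on the objective. After discretization it does, and the optimizer takes advantage of this.

We mention only the work closest to ours. The first derivative with respect to the vertex positions was studied in [3], see also [2], and [5] bounds the sensitivity of the discrete solution. The resulting spurious descent directions are examined numerically in [4, Section 4]. Herzog and Loayza-Romero [6] formulate the discrete problem on the manifold of planar triangular meshes [7]. They show for a mesh with five vertices that the infimum need not be attained, give numerical evidence for larger meshes, and restore existence by a mesh quality penalty. Maximizing the same objective over the interior vertices is a classical, non-convex approach to mesh adaptation [3, 8].

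The absence of a global minimizer does not by itself explain why descent methods fail. A non-convex function of thousands of coordinates might have many local minimizers, and any of them could stop the iteration at an admissible mesh. In this paper we therefore ask: *can the unpenalized discrete problem have a local minimizer?* We have not found this question in the literature, nor a sign condition on the second derivatives that holds for general meshes.

#### Our Contributions

Let $j$ be the compliance of the problem $-\Delta u=r$ with zero boundary values, discretized by linear elements in dimension $d$. For constant $r$ we prove

$$
\Delta_i j\;\le\;-\frac{2\,r^2\,|\omega_i|}{(d+1)^2}. \tag{1.1}
$$

Here $\Delta_i$ is the Laplacian with respect to the position of the interior vertex $i$, and $\omega_i$ is the patch of cells around it. The inequality holds at every mesh, stationary or not, and equality occurs in the example of [6]. It excludes local minimizers for all connectivities that have an interior vertex. For a variable load, a single small, shape-regular patch on which the load does not vanish is enough to exclude local minimality. For elements of degree $k\ge2$, superharmonicity holds for polynomial loads of degree at most $k-2$.

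The proof adds up the second variations in $d$ orthogonal directions, after which the classical div–curl identity completes a square. A continuous relative of this mechanism is the plurisubharmonicity of the harmonic map energy on Teichmüller space [13], although we use no result from that theory.

Section 2 fixes the notation, and Section 3 proves (1.1) and its extensions. Section 4 draws the consequences for minimizers, steepest descent and penalization. Two counterexamples in Section 5 show the limits of the principle, and Section 6 concludes.

## 2 Manifold of Simplicial Meshes

Let $d\ge2$. We fix the connectivity of a conforming simplicial mesh of a polytope in $\mathbb R^d$, with $N_V$ vertices and $N_T$ cells. The positions $Q=[q_1,\dots,q_{N_V}]$ for which the cells form a non-degenerate conforming mesh with this connectivity make up an open subset of $\mathbb R^{d\times N_V}$. We denote by $\mathcal M$ the connected component of a reference mesh $Q_{\rm ref}$. For $d=2$ this is the manifold used in [6, 7].

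We write $\Omega_Q$ for the meshed domain and $I$ for the set of interior vertices, and we assume $I\neq\emptyset$. The space $S^k$ consists of the continuous piecewise polynomials of degree at most $k$. Its subspace $S^k_0$ contains those that vanish on $\partial\Omega_Q$, and we extend them by zero to $\mathbb R^d$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$.

For $i\in I$, let $\phi_i\in S^1_0$ be the hat function and $\omega_i$ its support. On a cell $T\subset\omega_i$ we have $|\nabla\phi_i|=1/h_{i,T}$, where $h_{i,T}$ is the height of $q_i$ in $T$. We put $\delta_i=\min_T h_{i,T}$. The patch $\omega_i$ contains the ball of radius $\delta_i$ around $q_i$. Its volume does not depend on $q_i$ and is an affine function of each other vertex.

**Lemma 2.1.** *Suppose that each interior vertex is displaced by a vector $\xi_i$ with $|\xi_i|<\delta_i/(d+1)$. Then the displaced mesh $Q+\xi$ belongs to $\mathcal M$ and covers the same domain.*

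*Proof.* The field $V=\sum_{i\in I}\xi_i\phi_i$ has Lipschitz constant less than one on $\mathbb R^d$. For $0\le t\le1$, the map $\mathrm{id}+tV$ is therefore a homeomorphism of $\mathbb R^d$. It is affine on each cell and equals the identity outside $\Omega_Q$. ∎

## 3 Superharmonicity of the Discrete Compliance

### 3.1 A Model Problem

Given a load $r\in C^2(\mathbb R^d)$, the discrete state $y=y_Q\in S^k_0$ is defined by

$$
\operatorname{Res}(v):=\int_{\Omega_Q} r\,v-\nabla y\cdot\nabla v\,dx=0\qquad\text{for all }v\in S^k_0 .
$$

We also use the residual $\operatorname{Res}(v)$ for other $v\in H^1_0(\Omega_Q)$. The discrete compliance is

$$
j(Q)=\int_{\Omega_Q} r\,y\,dx=\max_{v\in S^k_0}\int_{\Omega_Q}2\,r\,v-|\nabla v|^2\,dx . \tag{3.1}
$$

It is of class $C^2$ on $\mathcal M$, and it is a rational function when $r$ is a polynomial. We study the problem

$$
\text{Minimize}\quad J(Q)=j(Q)+\Psi(Q)\quad\text{with respect to}\quad Q\in\mathcal M, \tag{3.2}
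$$

where $\Psi$ depends on the boundary vertices only, as volume and perimeter terms do. Except in Section 4.2, arbitrary constraints on the boundary vertices may be added. For $d=2$, $k=1$, $r\equiv1$ and $\Psi=0$, this is the model problem of [6] with unit load.

If $u\in H^1_0(\Omega_Q)$ is the exact state, then Galerkin orthogonality gives

$$
\|\nabla(u-y_Q)\|^2=\int_{\Omega_Q} r\,u\,dx-j(Q). \tag{3.3}
$$

Superharmonicity of $j$ in the interior vertices thus means subharmonicity of the squared energy error.

### 3.2 A First Look at One Interior Vertex

The example in [6, Section 3.2] takes $k=1$ and $r\equiv1$, and divides $(-1,1)^2$ into four triangles with a common vertex $q=(s_1,s_2)$. The only entry of the load vector is $4/3$, and the only stiffness entry is

$$
K(q)=\frac2{1-s_1^2}+\frac2{1-s_2^2}=4+2|q|^2+O(|q|^4). \tag{3.4}
$$

Hence $j=\frac{16}{9K}=\frac49-\frac29|q|^2+O(|q|^4)$. The Laplacian at the centre is $-8/9$, which equals the right-hand side of (1.1).

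On a larger mesh, moving one vertex changes all nodal values. Since (3.1) is a maximum, this response adds a non-local, non-negative term to the second derivative. Our task is to control that term.

### 3.3 An Identity for the Second Variation

For a matrix $M\in\mathbb R^{d\times d}$ we set

$$
\Lambda M=\big(\operatorname{tr}M,\ (M_{ab}-M_{ba})_{a<b}\big).
$$

If $Dz=(\partial_bz_a)_{a,b}$ is the Jacobian of a vector field, then $\Lambda Dz$ consists of its divergence and its curl. We use two classical facts:

$$
|\Lambda(g\,p^\top)|=|g|\,|p|\qquad\text{for }g,p\in\mathbb R^d, \tag{3.5}
$$

$$
\|\Lambda Dz\|=\|Dz\|\qquad\text{for }z\in H^1(\mathbb R^d)^d. \tag{3.6}
$$

The first is Lagrange's identity. The second follows from $|\Lambda M|^2-|M|^2=(\operatorname{tr}M)^2-\operatorname{tr}(M^2)$ and integration by parts.

For $\phi\in S^1_0$, let $Q^a_t$ be the mesh with vertices $q_l+t\,\phi(q_l)\,e_a$, and define

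$$
\Delta_\phi j(Q)=\sum_{a=1}^d\frac{d^2}{dt^2}\,j(Q^a_t)\Big|_{t=0}.
$$

In particular, $\Delta_i=\Delta_{\phi_i}$.

**Proposition 3.1.** *Let $k\ge1$, $Q\in\mathcal M$ and $\phi\in S^1_0$. Put $F=\Lambda(\nabla y\,\nabla\phi^\top)-(r\phi,0)$. Then*

$$
\tfrac12\Delta_\phi j(Q)=-\min_{z\in(S^k_0)^d}\|F-\Lambda Dz\|^2+\operatorname{Res}(r\phi^2). \tag{3.7}
$$

*Proof.* Fix $a$. For small $t$, composition with $\Phi_t(x)=x+t\phi(x)e_a$ maps the finite element space of $Q^a_t$ onto that of $Q$. We have $\det D\Phi_t=1+t\,\partial_a\phi$ and

$$
D\Phi_t^{-\top}\nabla v=\nabla v-\frac{t\,\partial_av}{1+t\,\partial_a\phi}\nabla\phi .
$$

Therefore $j(Q^a_t)=\max_{v\in S^k_0}\,[2\ell_t(v)-E_t(v)]$, where

$$
E_t(v)=\int(1+t\,\partial_a\phi)|\nabla v|^2-2t\,\partial_av\,\nabla v\cdot\nabla\phi+\frac{t^2(\partial_av)^2|\nabla\phi|^2}{1+t\,\partial_a\phi}\,dx
$$

and $\ell_t(v)=\int(r\circ\Phi_t)(1+t\,\partial_a\phi)\,v\,dx$. Taylor's formula gives

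$$
(r\circ\Phi_t)(1+t\,\partial_a\phi)=r+t\,\partial_a(r\phi)+\tfrac{t^2}2\,\partial_a(\phi^2\partial_ar)+o(t^2).
$$

Since $\phi$ vanishes on the boundary, it follows that

$$
\ell_t(v)=\int rv-t\,r\phi\,\partial_av-\tfrac{t^2}2\,\phi^2\,\partial_ar\,\partial_av\,dx+o(t^2).
$$

The maximizer depends differentiably on $t$, so it suffices to maximize over $v=y+tw$ with $w$ in a sufficiently large bounded subset of $S^k_0$. By the state equation, the coefficient of $t$ in $2\ell_t(v)-E_t(v)$ does not depend on $w$. The coefficient of $t^2$ is

$$
\begin{aligned}
B_a(w)={}&2\int(\nabla y\cdot\nabla\phi-r\phi)\,\partial_aw+(\partial_ay\,\nabla\phi-\partial_a\phi\,\nabla y)\cdot\nabla w\,dx-\|\nabla w\|^2\\
&-\int(\partial_ay)^2|\nabla\phi|^2+\phi^2\,\partial_ar\,\partial_ay\,dx .
\end{aligned}
$$

Hence $\frac12\frac{d^2}{dt^2}j(Q^a_t)|_{t=0}=\max_wB_a(w)$.

We now sum over $a$ and regard the $d$ independent functions $w=z_a$ as the components of one field $z$. Because

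$$
\sum_{a,b}(\partial_ay\,\partial_b\phi-\partial_a\phi\,\partial_by)\,\partial_bz_a=\sum_{a<b}(\partial_ay\,\partial_b\phi-\partial_by\,\partial_a\phi)(\partial_bz_a-\partial_az_b),
$$

the terms linear in $z$ add up to $2\langle F,\Lambda Dz\rangle$. By (3.5),

$$
\|F\|^2=\int|\nabla y|^2|\nabla\phi|^2-2r\phi\,\nabla y\cdot\nabla\phi+r^2\phi^2\,dx .
$$

The terms independent of $z$ therefore add up to $-\|F\|^2+\operatorname{Res}(r\phi^2)$. We have shown

$$
\tfrac12\Delta_\phi j=\max_z\big[\,2\langle F,\Lambda Dz\rangle-\|Dz\|^2-\|F\|^2\,\big]+\operatorname{Res}(r\phi^2). \tag{3.8}
$$

Since $z$ vanishes on the boundary, (3.6) applies, and the bracket equals $-\|F-\Lambda Dz\|^2$. ∎

We can now prove the main result.

**Theorem 3.2.** *Let $Q\in\mathcal M$ and $i\in I$.*

*(i) If $k=1$ and $r$ equals a constant $r_0$ on $\omega_i$, then*

$$
\Delta_ij(Q)\le-\frac{2\,r_0^2\,|\omega_i|}{(d+1)^2}.
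$$

*(ii) If $k\ge2$ and $r$ is a polynomial of degree at most $k-2$ on $\omega_i$, then $\Delta_ij(Q)\le0$.*

*Proof.* In case (ii) we have $r\phi_i^2\in S^k_0$, so the residual in (3.7) vanishes.

Let $k=1$, and let $r$ and $\phi$ be arbitrary for the moment. A bar denotes the cellwise mean. Both $\Lambda Dz$ and $\Lambda(\nabla y\,\nabla\phi^\top)$ are piecewise constant, and so

$$
\|F-\Lambda Dz\|^2=\|\overline F-\Lambda Dz\|^2+\|r\phi\|^2-\|\overline{r\phi}\|^2 .
$$

With $\varepsilon=\min_z\|\overline F-\Lambda Dz\|$, identity (3.7) becomes

$$
\tfrac12\Delta_\phi j=-\varepsilon^2+\|\overline{r\phi}\|^2-\int\nabla y\cdot\nabla(r\phi^2)\,dx. \tag{3.9}
$$

Now take $\phi=\phi_i$, and write $r=r_0+\rho$ with any constant $r_0$. The mean of $\phi_i$ on each cell of $\omega_i$ is $1/(d+1)$. Testing the state equation with $\phi_i$, we obtain

$$
\int\nabla y\cdot\nabla(r_0\phi_i^2)\,dx=\frac{2r_0}{d+1}\int\nabla y\cdot\nabla\phi_i\,dx=\frac{2r_0}{d+1}\int\overline{r\phi_i}\,dx .
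$$

On $\omega_i$ we have $\overline{r\phi_i}-r_0/(d+1)=\overline{\rho\phi_i}$. Completing the square in (3.9) thus gives

$$
\tfrac12\Delta_ij=-\varepsilon^2-\frac{r_0^2|\omega_i|}{(d+1)^2}+\|\overline{\rho\phi_i}\|^2-\int\nabla y\cdot\nabla(\rho\phi_i^2)\,dx. \tag{3.10}
$$

In case (i), $\rho$ vanishes on $\omega_i$, and the claim follows. ∎

### 3.4 Variable Loads

To absorb the last term of (3.10) we need a lower bound for $\varepsilon$. We call a patch $\omega_i$ **$\sigma$-regular** if each of its cells contains a ball of radius $\operatorname{diam}(\omega_i)/\sigma$. Nothing is assumed about the rest of the mesh.

**Proposition 3.3.** *There is a constant $C=C(d,\sigma)$ with the following property. Let $\omega_i$ be $\sigma$-regular, let $G$ be a cellwise constant vector field on $\omega_i$, and let $z\in H^1(\mathbb R^d)^d$ be continuous and affine on each cell of $\omega_i$. Then*

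$$
\min_{c\in\mathbb R^d}\|G-c\|_{L^2(\omega_i)}\le C\operatorname{diam}(\omega_i)\,\big\|\Lambda(G\,\nabla\phi_i^\top)-\Lambda Dz\big\|_{L^2(\mathbb R^d)} .
$$

The proof is given in Appendix A.

**Theorem 3.4.** *Let $k=1$. There is $\eta=\eta(d,\sigma)>0$ with the following property. If $\omega_i$ is $\sigma$-regular, $r(q_i)\ne0$ and*

$$
\operatorname{diam}(\omega_i)\,\|\nabla r\|_{L^\infty(\omega_i)}\le\eta\,|r(q_i)|,
$$

*then $\Delta_ij(Q)\le-r(q_i)^2|\omega_i|/(d+1)^2$.*

*Proof.* Let $\eta\le1$, and abbreviate $r_0=r(q_i)$, $h=\operatorname{diam}(\omega_i)$ and $R=|r_0||\omega_i|^{1/2}$. On the patch we have $|\rho|\le\eta|r_0|$ and $|\nabla\phi_i|\le\sigma/(2h)$. Hence

$$
\|\overline{\rho\phi_i}\|\le\eta R,\qquad\|\overline{r\phi_i}\|\le2R,\qquad\|\nabla(\rho\phi_i^2)\|\le(1+\sigma)\,\eta R/h .
$$

We apply Proposition 3.3 to $G=\nabla y$ and to the field $z$ that attains $\varepsilon$. This yields a vector $c$ with $\|\nabla y-c\|_{L^2(\omega_i)}\le Ch(\varepsilon+2R)$. The last integral in (3.10) does not change when $\nabla y$ is replaced by $\nabla y-c$. With $C_1=(1+\sigma)C$ we obtain

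$$
\begin{aligned}
\tfrac12\Delta_ij&\le-\varepsilon^2-\frac{R^2}{(d+1)^2}+\eta^2R^2+C_1\eta R\,(\varepsilon+2R)\\
&\le-R^2\Big[\frac1{(d+1)^2}-\eta^2-2C_1\eta-\tfrac14C_1^2\eta^2\Big].
\end{aligned}
$$

For small $\eta$, the bracket is at least $\frac12(d+1)^{-2}$. ∎

## 4 Consequences for Optimization on $\mathcal M$

### 4.1 Local Minimizers and Minimizing Sequences

We first answer the question from the introduction.

**Corollary 4.1.**

*(i) If $k=1$ and $r$ is a non-zero constant, then (3.2) has no local minimizer.*

*(ii) If $k=1$ and at least one patch of $Q$ satisfies the assumptions of Theorem 3.4, then $Q$ is not a local minimizer.*

*(iii) Let $k\ge2$, and let $r$ be a polynomial of degree at most $k-2$. If $Q$ is a local minimizer, then $j$ takes the same value on all meshes that can be reached from $Q$ by a continuous admissible motion of the interior vertices.*

*Proof.* At a local minimizer, $\Delta_ij\ge0$ for all $i\in I$. This proves (i) and (ii). In case (iii), summing over $i$ shows that $j$ is superharmonic as a function of all interior vertices together. By the strong minimum principle it is constant in these variables near $Q$, and analyticity extends this to the connected component. ∎

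The exception in (iii) does occur. On an equilateral triangle with $r\equiv1$ the exact state is cubic, so for $k\ge3$ every mesh reproduces it.

The mean value inequality gives a quantitative statement.

**Corollary 4.2.** *Let $k=1$, let $r$ be constant, and let $Q\in\mathcal M$. Suppose that $\xi_i$, $i\in I$, are independent random vectors with rotation-invariant distributions, compactly supported in the open balls of radius $\delta_i/(d+1)$. Then*

$$
\mathbb E\,j(Q+\xi)\le j(Q)-\frac{r^2}{d(d+1)^2}\sum_{i\in I}|\omega_i|\;\mathbb E|\xi_i|^2. \tag{4.1}
$$

*Consequently,*

$$
J(Q)-\inf J\ge\frac{r^2}{d(d+1)^4}\sum_{i\in I}|\omega_i|\,\delta_i^2. \tag{4.2}
$$

*If $r\neq0$ and the infimum is finite, then $\delta_i\to0$ for every interior vertex along every minimizing sequence.*

*Proof.* All displaced meshes are admissible by Lemma 2.1. Fix all displacements except $\xi_i$. The patch volume does not depend on $\xi_i$, so by Theorem 3.2 the function

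$$
\xi_i\mapsto j(Q+\xi)+\frac{r^2\,|\omega_i(Q+\xi)|}{d(d+1)^2}\,|\xi_i|^2
$$

is superharmonic. Its expectation is therefore at most its value at $\xi_i=0$. We apply this to one vertex after another. The patch volume is affine in each of the other displacements, which are independent and centred, so its expectation is $|\omega_i(Q)|$. This proves (4.1).

For (4.2), take $\xi_i$ uniformly distributed on a sphere and let the radius increase to $\delta_i/(d+1)$. The last assertion follows because $\omega_i$ contains a ball of radius $\delta_i$. ∎

**Remark 4.3.** By (3.3), inequality (4.1) says that these perturbations increase the mean squared energy error. An energy bias of this kind was observed in [11] for the random mesh method of [1], and it was attributed there to the unperturbed mesh being nearly optimal. In the present setting, the bias occurs for every mesh.

### 4.2 Steepest Descent

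The next result holds for every smooth metric, including the Euclidean and elasticity metrics and any smooth complete metric. Once (1.1) is known, it follows from the familiar argument that gradient methods avoid strict saddle points; compare [9].

**Theorem 4.4.** *Let $k=1$, let $r$ be a non-zero constant, and let $\Psi$ be real analytic. Equip $\mathcal M$ with any smooth Riemannian metric. For almost every initial mesh, the maximal forward solution of $\dot Q=-\operatorname{grad}J(Q)$ eventually leaves every compact subset of $\mathcal M$. The same holds on the submanifold of meshes with prescribed boundary vertices.*

*Proof.* Suppose that a trajectory does not eventually leave every compact set. Then it exists for all times and has an accumulation point $Q^*$. We may assume $J(Q^*)=0$, so that $J(Q(t))$ decreases to zero.

The Łojasiewicz inequality [10] for the analytic function $J$ gives $\theta\in(0,1)$ and $c>0$ such that $\|\operatorname{grad}J\|_Q\ge c|J|^\theta$ near $Q^*$. Unless the trajectory is stationary, we have there

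$$
-\frac d{dt}J^{1-\theta}\ge c\,(1-\theta)\,\|\dot Q\|_Q .
$$

Once the trajectory is sufficiently close to $Q^*$, its remaining length is therefore too small for it to leave this neighborhood. Hence it converges to $Q^*$, and $Q^*$ is stationary.

By Theorem 3.2, the Hessian of $J$ has a negative eigenvalue at every stationary point. The derivative of the time-one map of the flow then has an eigenvalue greater than one. By the center-stable manifold theorem [12, Theorem III.7], the point has a neighborhood $U$ such that all points whose forward orbits stay in $U$ lie on a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover the stationary points. The initial meshes of convergent trajectories thus lie in countably many preimages of null sets under integer-time flow maps. These maps are local diffeomorphisms, so the preimages are null sets. ∎

**Remark 4.5.** There are many unstable directions. Let $I'\subset I$ contain no two adjacent vertices, and let $\phi=\sum_{i\in I'}t_i\phi_i$. For constant $r\neq 0$, the last two terms of (3.9) split over the patches, which gives

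$$
\Delta_\phi j\le-\frac{2r^2}{(d+1)^2}\sum_{i\in I'}t_i^2|\omega_i| .
$$

A sum of $d$ restrictions of the Hessian is therefore negative definite on $\mathbb R^{I'}$, and one of them has at least $\#I'/d$ negative eigenvalues. In the plane, the four color theorem shows that every stationary point has Morse index at least $\#I/8$.

### 4.3 A Lower Bound for the Penalty Parameters

Let $d=2$. Up to terms that depend only on the boundary vertices, the penalty of [6] is

$$
\Pi(Q)=\frac{\alpha_1}{N_T}\sum_T\Theta_T+\frac{\alpha_4}2\|Q-Q_{\rm ref}\|_F^2,
$$

where $\Theta_T$ is the sum of the squared edge lengths of $T$ divided by $4\sqrt3\,|T|$.

**Proposition 4.6.** *Let $k=1$ and let $r$ be constant. Every local minimizer of $J+\Pi$ satisfies*

$$
\frac{\alpha_1}{N_T}\sum_{T\subset\omega_i}\frac{\Theta_T}{h_{i,T}^2}+\alpha_4\ \ge\ \frac{r^2|\omega_i|}9\qquad\text{for all }i\in I. \tag{4.3}
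$$

*Proof.* Choose coordinates in which $T$ has the vertices $(\pm l/2,0)$ and $q_i=(s,h)$ with $h>0$. Then

$$
\Theta_T=\frac{\frac34l^2+s^2+h^2}{\sqrt3\,l\,h},\qquad(\partial_s^2+\partial_h^2)\,\Theta_T=\frac{2\,\Theta_T}{h^2}.
$$

The left-hand side of (4.3) therefore equals $\frac12\Delta_i\Pi$. The claim follows from $\Delta_i(j+\Pi)\ge0$ and Theorem 3.2. ∎

We return to the example of Section 3.2, with the reference vertex at the centre. By symmetry, the centre is stationary and the Hessian there is a multiple of the identity. Since (1.1) is an equality at this mesh, the threshold (4.3) is exact. The centre is a strict local minimizer if $\frac2{\sqrt3}\alpha_1+\alpha_4>\frac49$, and a strict local maximizer if $\frac2{\sqrt3}\alpha_1+\alpha_4<\frac49$. The values $\alpha_1=0.1$ and $\alpha_4=0.01$ used in [6] belong to the second case, so the penalized minimizers break the symmetry of the square.

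## 5 Two Counterexamples

In both examples the domain is $\Omega=(-1,1)^2$, the boundary vertices are fixed, $k=1$, and there is one interior vertex $q$ with hat function $\phi$.

### 5.1 Example 1: A Load That the Mesh Does Not Resolve

Some restriction on the variation of $r$ is needed in Theorem 3.4, even for positive loads. Take the mesh of Section 3.2 and $r(x)=|x|^4$. Then $j=b^2/K$ with $b=\int r\phi\,dx$. Since $\{\phi>s\}=sq+(1-s)\Omega$, we find

$$
b(q)=\int_0^1(1-s)^2\int_\Omega|sq+(1-s)x|^4\,dx\,ds=\frac{16}{45}\Big(1+\frac27|q|^2\Big)+O(|q|^4).
$$

Together with (3.4), this gives $j(q)=j(0)\big(1+\frac1{14}|q|^2\big)+O(|q|^4)$. The centre is a strict local minimizer, and it remains one when a small positive constant is added to $r$.

### 5.2 Example 2: Neumann Conditions

The Dirichlet condition entered through (3.6), and it cannot be dropped. Divide $\partial\Omega$ into sixteen edges of length $1/2$ and join their endpoints to $q$. For $q=0$, the sector $0<x_2<x_1<1$ consists of two cells of area $1/4$. We call them $T'$ (where $2x_2<x_1$) and $T''$. On both, $\nabla\phi=(-1,0)^\top$. We define $y$ and $z$ by the following table, in which $F=\Lambda(\nabla y\,\nabla\phi^\top)$.

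| cell | $y$ | $z$ | $F$ | $\Lambda Dz$ | $\lvert Dz\rvert^2$ |
|---|---|---|---|---|---|
| $T'$ | $x_1$ | $(0,\,-x_2)$ | $(-1,0)$ | $(-1,0)$ | $1$ |
| $T''$ | $4x_2-x_1$ | $(2x_2-x_1,\ 3x_2-2x_1)$ | $(1,4)$ | $(2,4)$ | $18$ |

We extend them by $y(Sx)=y(x)$ and $z(Sx)=Sz(x)$ for all symmetries $S$ of the square. This gives $y\in S^1$ and $z\in(S^1)^2$.

Since $\int\nabla y\cdot\nabla\phi\,dx=0$, there is a unique continuous, piecewise linear function $g$ on $\partial\Omega$ such that $\int_{\partial\Omega}gv\,ds=\int_\Omega\nabla y\cdot\nabla v\,dx$ for all $v\in S^1$. It is symmetric and has mean zero. We keep $g$ fixed and consider the Neumann compliance

$$
j_N(q)=\max_{v\in S^1}\Big[\,2\int_{\partial\Omega}g\,v\,ds-\int_\Omega|\nabla v|^2\,dx\Big].
$$

Its state at $q=0$ is $y$, up to a constant. Moving $q$ does not affect the boundary integral, so the derivation of (3.8) remains valid, with $r=0$ and with $z$ ranging over $(S^1)^2$. Inserting the field from the table gives

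$$
\tfrac12\Delta j_N(0)\ge8\cdot\tfrac14\,\big[(2-1-1)+(36-18-17)\big]=2 .
$$

By symmetry, the gradient vanishes at the centre and the Hessian is a multiple of the identity. The centre is therefore a strict local minimizer of $j_N$.

## 6 Conclusions and Outlook

For the Dirichlet compliance with linear elements and a constant load, mesh degeneracy is the consequence of a minimum principle. The objective is strictly superharmonic in every interior vertex, on every mesh and in every dimension. It has no local minimizers, and for almost every initial mesh no choice of Riemannian metric makes the gradient flow converge in $\mathcal M$. A penalty can create a minimizer only by outweighing this negative Laplacian at each interior vertex.

Two problems computed in [6] are not covered. One is the objective $\int y\,dx$ with a non-constant load. By polarization it is a difference of two compliances, so Proposition 3.1 gives a formula for its Laplacian but no sign. The other is the compliance in linear elasticity. Section 5.2 suggests that traction boundaries may produce local minimizers there, and we do not know what happens for a fully clamped body.

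## Appendix A. Proof of Proposition 3.3

By translation and scaling we may assume $q_i=0$ and $\operatorname{diam}(\omega_i)=1$. Replacing $(G,z)$ by $(G-c,\,z-c\,\phi_i)$, we may also assume that $G$ has mean zero. If the claim fails, there are $\sigma$-regular patches $\omega^n$ with hat functions $\phi^n$, and fields $G^n$ and $z^n$, such that

$$
\int_{\omega^n}G^n\,dx=0,\qquad\|G^n\|_{L^2(\omega^n)}=1,\qquad\big\|\Lambda(G^n(\nabla\phi^n)^\top)-\Lambda Dz^n\big\|\to0 .
$$

*Step 1: the limit patch.* Regularity bounds the number of cells. Along a subsequence, the patches have the same connectivity, and their vertices and the cell values of $G^n$ converge. The limit cells are non-degenerate and have disjoint interiors. On their union $\omega$, the limit field $G$ has mean zero and norm one.

Let $\gamma^n$ be the positively homogeneous function of degree one that equals $1-\phi^n$ on $\omega^n$. These functions are uniformly Lipschitz and satisfy $\gamma^n(x)\ge|x|$. Their limit $\gamma$ has the same properties, and $\omega=\{\gamma\le1\}$. Since $d\ge2$, the exterior $U=\{\gamma>1\}$ is connected. We put $\phi=\max\{1-\gamma,0\}$.

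*Step 2: the limit field.* By (3.6), the Jacobians $Dz^n$ are bounded in $L^2(\mathbb R^d)$. After subtracting constants, a subsequence of $z^n$ converges weakly in $H^1_{\rm loc}$ to a field $z$ with

$$
Dz\in L^2(\mathbb R^d),\qquad\Lambda Dz=\Lambda(G\,\nabla\phi^\top).
$$

The affine pieces of $z^n$ on the cells converge. Thus $z$ is affine on each limit cell, and all these pieces take the same value $z_0$ at the origin.

*Step 3: unique continuation.* Fix a cell $T$ of $\omega$, and let $G_T$ be the value of $G$ on it. On $T$, the field $z-\phi\,G_T$ agrees with an affine map $A_T$, and $\Lambda DA_T=0$. Consider the connected open set formed by $U$, the interior of $T$, and the relative interior of the face of $T$ opposite to the origin. Define $\tilde z=A_T$ on $T$ and $\tilde z=z$ on $U$.

Since $\phi$ vanishes on that face, $\tilde z$ belongs to $H^1_{\rm loc}$ on this set. Its divergence and curl vanish, so it is harmonic and hence analytic. It follows that $z=A_T$ throughout $U$. As $Dz$ is square integrable, $A_T$ is a constant $A$, and this constant is the same for all cells.

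Evaluating $z-\phi\,G_T=A$ at the origin gives $G_T=z_0-A$ for every $T$. Thus $G$ is constant, which is impossible for a field with mean zero and norm one. ∎
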